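# On the Number of Scans Needed to Bound the Local Optimum of the K-Means Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

*A run of the $k$-means algorithm can be abandoned once a lower bound on its final cost exceeds the best cost already known. We ask how early any method can find such a bound in the worst case. Consider two centers, $n$ points in dimension $d\ge 8$, and runs of at most $T$ iterations, where $n$ is at least of order $dT^3\log n$. We prove that a randomized method which scans the data $T-5$ times, in a worst-case order, needs $\Omega(nd/(T^5\log n))$ bits of memory to approximate the final cost within any prescribed factor. Thus a method must either scan almost as often as $k$-means itself or store, up to this loss, the whole data set. In the plane, about $T/2$ scans remain necessary when $T$ and the memory are bounded by a small power of $n$. On the line, with two centers and polynomially bounded integer data, $O(1/\eta)$ scans and $O(Tn^\eta\log n)$ bits suffice for every fixed $\eta\in(0,1)$. No complexity assumption is used.*

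## 1 Introduction

The $k$-means algorithm alternates between assigning points to their nearest centers and moving each center to the mean of its points. Its result depends on the initial centers, so it is usually run many times, and much of the work goes into runs whose results are discarded.

Zhang, Dai and Tung [17] proposed to recognize such runs early. During an iteration they record three distances for each point and search for a *maximal region*, a set of solutions that the run cannot leave. The region gives a lower bound on the final cost, and the run is stopped if that bound is no better than the best known solution. In their experiments this often removes a large share of the iterations.

Their regions have a special shape, and their test uses little of the geometry of the data. One may hope that better regions, richer statistics or random sketches would guarantee a saving, at least on runs that end far above the best cost. We show that they cannot. Our lower bounds apply to every method that reads the data sequentially with limited memory, whatever it computes between reads.

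We prove three results for two centers and runs of at most $T$ iterations.

1. Let $d\ge8$, and let $n$ be at least a constant times $dT^3\log n$. With $T-5$ scans, approximating the final cost within any prescribed factor takes $\Omega(nd/(T^5\log n))$ bits (Theorem 1).
2. In the plane there is a constant $c_0>0$ such that, for large $n$ and $8\le T\le n^{c_0}$, no method with $T/2-3$ scans and $n^{c_0}$ bits approximates the final cost within a factor $n/16$ (Theorem 2).
3. On the line, for polynomially bounded integer data and fixed $\eta\in(0,1)$, the final cost can be found exactly with $O(1/\eta)$ scans and $O(Tn^\eta\log n)$ bits (Theorem 3).

The first result nearly matches the two obvious methods. Running $k$-means takes $T+1$ scans and $O(d)$ numbers, and storing the data takes one scan and $nd$ numbers. When $d$ is large, the result also covers methods that keep several numbers for every point, as the method of [17] does. The lower bounds are worst case over the data and their order, so they do not contradict savings on particular data sets.

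Section 2 states the problem. Section 3 shows how 2-means evaluates a sequence of tables, and Section 4 shows that certain random tables cannot be evaluated ahead of time. Section 5 derives the lower bounds, and Section 6 gives the algorithm for the line. Sections 7 and 8 discuss earlier work and conclude.

## 2 Problem and Intuition

### 2.1 $K$-Means Algorithm and Scans

A data set $P$ is a list of $n$ points of $\mathbb Z^d$, with repetitions allowed. The cost of a center set $M$ is
$$C(M,P)=\sum_{q\in P}\min_{z\in M}\|q-z\|^2.$$
We take $k=2$. The initial set $M_0$ consists of two distinct data points, and $M_t$ is the center set after $t$ iterations. The run *takes at most $T$ iterations* if $M_T=M_{T+1}$, and its final cost is then $C_\infty=C(M_T,P)$.

A *method with $p$ scans and $s$ bits* reads $P$ in the given order $p$ times and keeps at most $s$ bits between consecutive points. Its computation and its random bits are free. It knows $M_0$, $T$ and a threshold $C^*$, which plays the role of the best known cost.

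For $\Gamma\ge1$, the method solves *$\Gamma$-pruning* if on every input, with probability at least $2/3$,

- it answers "continue" when $C_\infty<C^*$, and
- it answers "stop" when $C_\infty\ge\Gamma C^*$.

A lower bound $\beta$ with $C_\infty/\Gamma\le\beta\le C_\infty$ solves this problem, by stopping when $\beta\ge C^*$. It is therefore enough to prove lower bounds for pruning. They extend to any fixed $k>2$ by adding $k-2$ distant points, each with its own center.

### 2.2 Why Looking Ahead Is Hard

A point that changes cluster moves the centers, and this movement can make other points change cluster. We arrange the points in groups so that each iteration passes a signal from one group to the next. Each group transforms the signal according to tables stored in its coordinates. The last signal decides whether the run stays at a bad local optimum or falls into a good one.

The groups are listed in reverse order, so a method meets each table before it knows which entries will be needed. We must show that no short summary of the tables helps. A signal consisting of one table index would give a bound of only about $n$ bits. To reach $nd$ bits, we use signals consisting of $\Theta(d)$ indices and mix them by Gaussian matrices.

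## 3 Evaluating Tables with 2-Means

### 3.1 Switching Systems

A *switch* is a pair $(v,\theta)$ with $v\in\mathbb Z^D$ and $\theta\in\mathbb Z+\frac12$. It is *on at $u$* if $\langle v,u\rangle>\theta$. A finite list of switches has the *orbit*
$$u_0=0,\qquad u_{t+1}=\sum_{(v,\theta)\text{ on at }u_t}v .$$

It is convenient to activate switches one group at a time. A *schedule* consists of lists of switches $G_0,\dots,G_{h-1}$ and a vector $c\in\{0,1\}^D$ with $\langle v,c\rangle\ge1$ for every switch. Let $o_t$ be the sum of all vectors in $G_0,\dots,G_{t-1}$. The *states* of the schedule are
$$w_0=0,\qquad w_{t+1}=o_t+\sum_{(v,\theta)\in G_t\text{ on at }w_t}v\quad(t<h),\qquad w_{h+1}=o_h .$$

**Lemma 1** *Let $B$ bound $D$, the number of switches, and all $|v[i]|$ and $|\theta|$ in a schedule. Let $Z\ge8B^4$ be even. For each $g=0,\dots,h-1$, replace every $(v,\theta)\in G_g$ by $(v,\theta+gZ\langle v,c\rangle)$, and add the clock switch*
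$$\big(Zc,\ (g-\tfrac12)Z^2\|c\|^2+\tfrac12\big).$$
*The resulting orbit satisfies $u_t=\min(t,h)Zc+w_t$ for $t\le h+1$. All switches are on at $u_h$ and at $u_{h+1}$.*

*Proof:* Assume the formula at time $t$, and put $j=\min(t,h)$. For a switch from $G_g$, the inner product with $u_t$ minus the new threshold is
$$(j-g)Z\langle v,c\rangle+(\langle v,w_t\rangle-\theta).$$
The second term has absolute value at most $2B^4$. So the switch is on if $g<j$, is off if $g>j$, and follows the schedule if $g=j$.

For clock switch $g$ the difference is $(j-g+\frac12)Z^2\|c\|^2+Z\langle c,w_t\rangle-\frac12$. Since $|\langle c,w_t\rangle|\le B^3$, it is positive exactly when $g\le j$. Adding the vectors of the switches that are on completes the induction. $\square$

### 3.2 Table Networks

A *table network* of width $\ell$, depth $h$ and integer scale $Q$ computes
$$y_0=0,\qquad y_{t+1}=\sum_{a=1}^{\ell}F_{t,a}\big(\lfloor y_t[a]/Q\rfloor\big)\quad(0\le t<h).$$
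Each table $F_{t,a}$ maps $\mathbb Z$ to $\mathbb Z^\ell$, except that the tables of the last layer map to $\mathbb Z$. It vanishes outside an integer range $[-J_{t,a},J_{t,a}]$. We only use networks whose output $y_h$ is $0$ or $1$.

The *size* of the network is $\sum_{t,a}(2J_{t,a}+2)$. Its *parameters* are $\ell,h,Q$, the ranges, and a bound on the table entries. The parameters are fixed in advance, and only the entries vary.

**Lemma 2** *Every table network has a schedule in dimension $3\ell+1$, with a distinguished coordinate $*$, such that $c[*]=0$, $w_h[*]=y_h$, and $w_t[*]=0$ for $t\ne h$. The number of switches equals the size, and all numbers are polynomially bounded in the parameters. Each switch depends on only one table, and the sums $o_t$ depend on none.*

*Proof:* Divide the coordinates other than $*$ into three blocks of length $\ell$, indexed modulo 3, and let $c$ be 1 on all of them. Let $e_{t,a}$ be the $a$th unit vector of block $t$. Choose an integer $H$ larger than twice the largest permitted $\ell_1$ norm of a table entry.

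For each $a$ and each $j=-J_{t,a},\dots,J_{t,a}+1$, put into $G_t$ the switch
$$v=He_{t,a}+\big(F_{t,a}(j)-F_{t,a}(j-1)\big),\qquad \theta=\langle v,o_t\rangle+HQj-\tfrac12 .$$
The difference in parentheses is placed in block $t+1$, or in coordinate $*$ if $t=h-1$. We have $\langle v,c\rangle\ge1$. The differences of each table sum to zero, so $o_t$ does not depend on the tables and $o_t[*]=0$.

We claim that, for $t<h$, the vector $w_t-o_t$ equals $y_t$ in block $t$ and vanishes outside blocks $t-1$ and $t$. This holds for $t=0$. If it holds for $t$, then $\langle v,w_t-o_t\rangle=Hy_t[a]$, so the switch above is on exactly when $j\le\lfloor y_t[a]/Q\rfloor$. The differences of these switches telescope to $F_{t,a}(\lfloor y_t[a]/Q\rfloor)$. Summing over $a$ proves the claim for $t+1$, and for $t=h-1$ it gives $w_h[*]=y_h$. $\square$

### 3.3 From a Network to a Data Set

**Lemma 3** *For every table network and every $\Gamma\ge1$ there are a data set $P$ in dimension $3\ell+2$, an initial set $M_0$ and a threshold $C^*$ with the following properties.*

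1. *The run takes at most $h+1$ iterations.*
2. *If $y_h=1$ then $C_\infty<C^*$, and if $y_h=0$ then $C_\infty\ge\Gamma C^*$.*
3. *Each point depends on at most one table, and $M_0$ and $C^*$ depend on none.*
4. *The number of points is linear in the size. Their coordinates are polynomially bounded in $\Gamma$ and the parameters.*

*Proof:* Lemmas 1 and 2 give switches $(v_i,\theta_i)$, $i=1,\dots,N$, whose total $\sum_iv_i$ does not depend on the tables. Let $\Lambda$ be a large integer and $K=(N+1)\Lambda$. Form a list $R$ consisting of

- the vectors $q_i=(v_i,-2\theta_i/K)$,
- $N$ copies of $(0,\Lambda)$, and
- the vector $(\sum_iv_i,\Lambda)$.

Let $\rho\ge1$ bound their norms for all choices of tables, and let $L=\lceil\Gamma|R|\rho^2\rceil$. The data set contains the four points $\pm q\pm Le_*$ for every $q\in R$. The initial centers are $(0,\Lambda)+Le_*$ and $(0,-\Lambda)+Le_*$.

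Suppose that the first cluster consists of the points $\sigma_qq\pm Le_*$ for some signs $\sigma_q$, with $\sigma_q=1$ on the last $N+1$ vectors of $R$. Let $u$ be the sum of those $v_i$ with $\sigma_{q_i}=1$. The second cluster is the negative of the first, so the centers are $\pm W/|R|$, where
$$W=\sum_{q\in R}\sigma_qq=\Big(2u,\ K-\frac2K\sum_i\sigma_{q_i}\theta_i\Big).$$
The next iteration assigns each point by the sign of its inner product with $W$.

If $u[*]=0$, the term $\pm Le_*$ has no effect on this sign. Moreover,
$$\langle q_i,W\rangle=2(\langle v_i,u\rangle-\theta_i)+\frac{4\theta_i}{K^2}\sum_j\sigma_{q_j}\theta_j .$$
The first term has absolute value at least 1. For a polynomially large $\Lambda$, the second has absolute value below 1, and the last $N+1$ vectors of $R$ have positive inner product with $W$. So the next clustering has the same form, with $\sigma_{q_i}=1$ exactly for the switches that are on at $u$.

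The first iteration splits the points by the sign of their last coordinate, which selects the switches that are on at $u_0=0$. Hence iteration $t$ produces $u_t$ for every $t\le h$.

Put $C^*=2|P|\rho^2$. If $y_h=0$, iterations $h+1$ and $h+2$ both turn on all switches, and the run has converged. Both centers have $*$-coordinate zero, so $C_\infty\ge|P|L^2\ge\Gamma C^*$.

If $y_h=1$, then $W[*]=2$ after iteration $h$. Since $|\langle q,W\rangle|\le|R|\rho^2<2L$, iteration $h+1$ splits the points by the sign in front of $Le_*$. The centers become $\pm Le_*$ and stay there, and $C_\infty\le|P|\rho^2<C^*$.

Finally, multiply all points by $K$ and $C^*$ by $K^2$ to make the coordinates integers. $\square$

## 4 Random Chains

### 4.1 One Step of a Chain

Fix integers $p,r\ge1$, and put
$$\varepsilon=10^{-6}/p^2,\qquad \delta=10^{-5}/p,\qquad \kappa=\sqrt{\ln(2/\delta)} .$$
Let $m\ge1/\varepsilon$ be even, and let $X=\{0,\dots,m-1\}^r$. Represent $x\in X$ by the unit vector
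$$\hat x=r^{-1/2}\sum_{a=1}^re_{(a,x[a])}\in\mathbb R^{rm}.$$
Let $\psi(z)=\lfloor m\kappa z\rfloor\bmod m$, applied to each coordinate. Let $\gamma$ be the law of an $r\times rm$ matrix with independent standard Gaussian entries. A *chain* consists of independent matrices $A_1,\dots,A_{p+1}$ with law $\gamma$, and the states
$$x_0=0,\qquad x_t=\psi(A_t\hat x_{t-1}).$$

We write $\mathrm{KL}$ for relative entropy, with natural logarithms. The *deficiency* $\operatorname{def}(\nu)$ of a law $\nu$ on a finite set is its relative entropy with respect to the uniform law.

By its Fourier series, a Gaussian variable of standard deviation $\sigma$, taken modulo 1, has density at most $1+2\sum_{j\ge1}e^{-2\pi^2j^2\sigma^2}$. For $\sigma\ge\kappa/2$ this is at most $1+e^{-\kappa^2}=1+\delta/2$. So for a Gaussian $z$ with any mean and standard deviation at least $1/2$,
$$\Pr[\psi(z)=j]\le(1+\delta/2)/m\quad\text{for all }j. \tag{1}$$

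For a subspace $V\subseteq\mathbb R^{rm}$, let $S(V)=\{x\in X:\operatorname{dist}(\hat x,V)<1/2\}$. We first show that limited knowledge of a matrix is of little use away from one small subspace. We then show that a state of small deficiency is rarely near that subspace.

**Lemma 4** *Let $\mu$ be a law on matrices with $\mathrm{KL}(\mu\|\gamma)<\infty$, and let $\nu$ be a law on $X$. Let $\mu_x$ be the law of $\psi(A\hat x)$ for $A\sim\mu$. There is a subspace $V$ of dimension at most $\varepsilon rm$ such that*
$$\sum_{x\notin S(V)}\nu(x)\operatorname{def}(\mu_x)\le\frac{\mathrm{KL}(\mu\|\gamma)}{\varepsilon rm}+\frac{\delta r}2 .$$

*Proof:* Let $\Phi(V)$ be the relative entropy between the laws of the restriction $A|_V$ under $\mu$ and under $\gamma$. It increases with $V$ and lies between 0 and $\mathrm{KL}(\mu\|\gamma)$.

Draw $\tau=\lfloor\varepsilon rm\rfloor+1$ independent samples from $\nu$. Starting from the zero subspace, add their vectors one at a time. At some step the expected increase of $\Phi$ is at most $\mathrm{KL}(\mu\|\gamma)/\tau$. Fixing the earlier samples suitably gives a subspace $V$ of dimension at most $\tau-1$ with
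$$\mathbb E_{x\sim\nu}\big[\Phi(V+\mathbb R\hat x)-\Phi(V)\big]\le\mathrm{KL}(\mu\|\gamma)/\tau. \tag{2}$$

By the chain rule, the difference in brackets is the conditional relative entropy of $A\hat x$ given $A|_V$. Under $\gamma$ and given $A|_V$, the coordinates of $A\hat x$ are independent Gaussians with standard deviation $\operatorname{dist}(\hat x,V)$. If $x\notin S(V)$, then by (1) every value of $\psi(A\hat x)$ has conditional probability at most $e^{\delta r/2}m^{-r}$ under $\gamma$.

Applying $\psi$ does not increase relative entropy. So, under $\mu$, the expected deficiency of $\psi(A\hat x)$ given $A|_V$ is at most $\Phi(V+\mathbb R\hat x)-\Phi(V)+\delta r/2$. By convexity this also bounds $\operatorname{def}(\mu_x)$. Now apply (2). $\square$

We use Talagrand's convex distance inequality [15, Theorem 4.1.1]. For a nonempty $S\subseteq X$, let $d_S(x)$ be the distance from the origin to the convex hull of the vectors $(\mathbf 1[x[a]\ne y[a]])_{a\le r}$, $y\in S$. Then, for uniform $x$ and every $\lambda\ge0$,
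$$\Pr[x\in S]\cdot\Pr[d_S(x)\ge\lambda]\le e^{-\lambda^2/4}. \tag{3}$$

**Lemma 5** *If $\dim V\le\varepsilon rm$, then every law $\nu$ on $X$ satisfies*
$$\nu(S(V))\le256\operatorname{def}(\nu)/r+\sqrt{6\varepsilon}.$$

*Proof:* Write $S=S(V)$, which we may assume is nonempty, and let $x$ be uniform. The mean of $\hat x$ has squared norm $1/m$, and its covariance is at most $I/(rm)$. So the projection of $\hat x$ on $V$ has expected squared norm at most $1/m+\varepsilon\le2\varepsilon$. Markov's inequality gives
$$\Pr[x\in S]\le3\varepsilon,\qquad \Pr[\operatorname{dist}(\hat x,V)\ge3/4]\ge1/2 .$$

For any law $\pi$ on $S$ we have
$$\Big\|\hat x-\sum_y\pi(y)\hat y\Big\|^2\le\frac2r\sum_a\pi\{y:y[a]\ne x[a]\}^2 .$$
Distance to $V$ is convex, so $\operatorname{dist}(\hat x,V)\le\frac12+\sqrt{2/r}\,d_S(x)$. Thus $d_S(x)^2\ge r/32$ with probability at least $1/2$, and (3) gives $\Pr[x\in S]\le2e^{-r/128}$. The geometric mean of the two bounds gives $\Pr[x\in S]\le\sqrt{6\varepsilon}\,e^{-r/256}$.

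Take $\lambda=r/256$. The variational inequality for relative entropy yields
$$\lambda\nu(S)\le\operatorname{def}(\nu)+\ln\mathbb E\,e^{\lambda\mathbf 1[x\in S]}\le\operatorname{def}(\nu)+\lambda e^\lambda\Pr[x\in S],$$
which proves the lemma. $\square$

### 4.2 One Step per Scan

Take two independent chains $(A_t,x_t)$ and $(A'_t,x'_t)$. Consider a list made of consecutive parts. There is one part for each matrix, which is a measurable function of that matrix alone, and there may be further fixed parts. Within each chain, the part of matrix $t+1$ comes *before* the part of matrix $t$.

Let a deterministic method scan this list. Its *history* $\mathcal H_t$ consists of its memory contents at the end of every part during the first $t$ scans, together with $x_1,\dots,x_t$ and $x'_1,\dots,x'_t$.

**Lemma 6** *Suppose that the method uses $p$ scans and $s\le10^{-12}r^2m/p^4$ bits. Then $x_{p+1}$ and $x'_{p+1}$ are independent given $\mathcal H_p$. Let $\nu_p$ be the law of $x_{p+1}$ given $\mathcal H_p$. There is an event $E$, determined by $\mathcal H_p$, such that*
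$$\Pr[E]\ge0.99,\qquad \mathbb E[\mathbf 1_E\operatorname{def}(\nu_p)]\le\delta r .$$
*The same holds for the second chain.*

*Proof:* Prescribing the memory before and after a part restricts only the matrix of that part. Prescribing $x_t$ when $x_{t-1}$ is fixed restricts only $A_t$. Hence a history, possibly followed by the beginning of the next scan, confines the matrices to a product set. They therefore remain independent under this conditioning, which proves the first assertion.

Let $\nu_t$ be the law of $x_{t+1}$ given $\mathcal H_t$. We define events $E_t$, determined by $\mathcal H_t$, such that
$$\mathbb E[\mathbf 1_{E_t}\operatorname{def}(\nu_t)]\le\delta r. \tag{4}$$
By (1), we can take $E_0$ to be the whole probability space.

For $1\le t\le p$, let $\mathcal G$ be $\mathcal H_{t-1}$ together with the memory contents in scan $t$ up to the end of the part of $A_{t+1}$. Let $\mu$ be the law of $A_{t+1}$ given $\mathcal G$. Three facts hold.

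(a) The law of $x_t$ given $\mathcal G$ is $\nu_{t-1}$, because scan $t$ has not yet reached the part of $A_t$.

(b) The law of $A_{t+1}$ given $\mathcal H_t$ is still $\mu$, because the remaining information restricts only other matrices. Thus $\nu_t=\mu_{x_t}$.

(c) We have $\mathbb E\,\mathrm{KL}(\mu\|\gamma)\le ps$. Indeed, the left side is the mutual information between $A_{t+1}$ and $\mathcal G$. Since the matrices are independent, it is at most the entropy of $\mathcal G$ given all the other matrices. Given these, $\mathcal G$ is determined by the $t$ memory contents at the end of the part of $A_{t+1}$.

For each value of $\mathcal G$, apply Lemma 4 to $\mu$ and $\nu_{t-1}$, and call the resulting subspace $V$. Let $E_t$ be the event $x_t\notin S(V)$. By (a), (b) and (c),
$$\mathbb E[\mathbf 1_{E_t}\operatorname{def}(\nu_t)]\le\frac{ps}{\varepsilon rm}+\frac{\delta r}2\le\delta r,$$
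which is (4).

By (a), Lemma 5, and (4) at time $t-1$,
$$\Pr[E_{t-1}\setminus E_t]\le256\delta+\sqrt{6\varepsilon}.$$
So $E=E_p$ fails with probability at most $p(256\delta+\sqrt{6\varepsilon})<0.01$. $\square$

## 5 Lower Bounds on Pruning

### 5.1 Dimension Eight and Above

Lemma 6 allows a method to know some coordinates of the last states. We therefore combine the two chains by an inner product, in the manner of Chor and Goldreich [4], to obtain one bit that the method cannot predict.

**Theorem 1** *There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge8$, $T\ge6$, $n\ge c_1dT^3\log n$, $n\ge2$ and $\Gamma\ge1$. Suppose that a method with at most $T-5$ scans solves $\Gamma$-pruning for all 2-means runs of at most $T$ iterations on at most $n$ points of $\mathbb Z^d$. Then it uses at least*
$$c_2\,\frac{nd}{T^5\log n}$$
*bits. This holds even if all coordinates are bounded by $(n\Gamma)^{O(1)}$.*

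*Proof:* Put $p=T-5$ and $r=\lfloor(d-2)/6\rfloor$. We choose $m$ below. Take two chains, and let
$$z=x_{p+1}\bmod2,\qquad z'=x'_{p+1}\bmod2,\qquad b=\langle z,z'\rangle\bmod2 .$$

*The network.* We use width $2r$, depth $p+4$ and scale $Q=10^4r^2T$. Let $\lambda=\sqrt{2\ln(2000rT)}$. All tables have $J=\lceil m\kappa\lambda\rceil+1$, except that $F_{p+3,1}$ has $J=r$. Within their ranges the tables are as follows.

- For $t\le p$ and $a\le r$, take column $(a,j\bmod m)$ of $A_{t+1}$. Replace entries of absolute value above $100rT$ by zero, multiply by $Qm\kappa/\sqrt r$, and round to integers. This is $F_{t,a}(j)$, placed in the first $r$ coordinates. The table $F_{t,r+a}$ is defined in the same way from $A'_{t+1}$, in the last $r$ coordinates.
- For $a\le r$, let $F_{p+1,a}(j)=F_{p+1,r+a}(j)=Q(j\bmod2)e_a$.
- For $a\le r$, let $F_{p+2,a}(j)=Q\,\mathbf 1[j=2]\,e_1$.
- Let $F_{p+3,1}(j)=j\bmod2$. All remaining tables are zero.

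The state $x_t$ is independent of $A_{t+1}$. So the columns that it selects, and the vector $A_{t+1}\hat x_t$, have standard Gaussian entries. Over both chains, union bounds give the following.

- Some selected entry is replaced by zero with probability at most $0.001$, by Chebyshev's inequality.
- Some coordinate of some $A_{t+1}\hat x_t$ exceeds $\lambda$ in absolute value with probability at most $0.002$.
- Some coordinate of some $m\kappa A_{t+1}\hat x_t$ lies within $r/Q$ of an integer with probability at most $8r^2T/Q<0.001$. Here we use that its density modulo 1 is at most 2.

Rounding changes each coordinate of $y_{t+1}$ by at most $r$. Outside these three events, induction therefore shows that $\lfloor y_t/Q\rfloor\bmod m=(x_t,x'_t)$ for all $t\le p+1$, with all indices in range. The next two layers compute $Q(z+z')$ and $Q\langle z,z'\rangle$. Thus the output is $b$ with probability at least $0.99$.

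*The data set.* Lemma 3 gives $O(Trm\log(rT))$ points in dimension $6r+2\le d$, which we pad with zero coordinates. The run takes at most $p+5=T$ iterations. Choose an even $m=\Theta(n/(Tr\log n))$ for which there are at most $n$ points. If $c_1$ is large enough, then $m\ge1/\varepsilon$. Every point depends on at most one matrix, so we can order the points as in Section 4.2.

Run a constant number of copies of the method in parallel to reduce its error to $0.01$, and then fix its random bits. We obtain a deterministic method that finds $b$ with probability at least $0.98$. We show that its memory must exceed $10^{-12}r^2m/p^4$, which is $\Omega(nd/(T^5\log n))$.

*The last bit.* Suppose otherwise, so that Lemma 6 applies. Fix $\mathcal H_p$, which determines the answer of the method. Let $\pi,\pi'$ be the conditional laws of $z,z'$. As $m$ is even, $\operatorname{def}(\pi)\le\operatorname{def}(\nu_p)$, and likewise for $\pi'$.

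Call $z$ *heavy* if $\pi(z)>2^{-3r/4}$. Put $f(y)=y-1+e^{-y}$, which is nonnegative. Then
$$\operatorname{def}(\pi)\ge\sum_{z:\,\pi(z)>0}\pi(z)\,f\big(\ln(2^r\pi(z))\big).$$
The function $f$ is convex, increases for $y\ge0$, and has $f(0)=0$. For heavy $z$ its value above is therefore at least $rf(\frac14\ln2)\ge r/71$. So the heavy values have total probability at most $71\operatorname{def}(\pi)/r$.

The rest of $\pi$ has squared Euclidean norm at most $2^{-3r/4}$, and the same statements hold for $\pi'$. The matrix $((-1)^{\langle z,z'\rangle})$ has operator norm $2^{r/2}$. Since $z$ and $z'$ are conditionally independent,
$$\big|\mathbb E[(-1)^b\mid\mathcal H_p]\big|\le2^{-r/4}+\frac{71}r\big(\operatorname{def}(\pi)+\operatorname{def}(\pi')\big).$$
By Lemma 6, the method is correct with probability at most
$$0.02+\tfrac12\big(1+2^{-1/4}+142\delta\big)<0.95,$$
a contradiction. $\square$

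The bound iteration of [17] makes one scan per iteration and keeps the centers and $O(1)$ squared distances per point. For polynomially bounded $\Gamma$, this is $O(n\log n)$ bits on our data sets. Theorem 1 covers every method with that much memory once $d$ exceeds a constant times $T^5\log^2n$.

### 5.2 The Plane

Lemma 2 needs three blocks of coordinates, because a switch disturbs the block that it reads. With only two coordinates, we spend every second iteration on removing this disturbance. We also represent the length of a switch by repeated points.

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $n$ be a sufficiently large multiple of 4, and let $8\le T\le n^{c_0}$. No method with at most $T/2-3$ scans and $n^{c_0}$ bits solves $(n/16)$-pruning for all 2-means runs of at most $T$ iterations on $n$ points of $\mathbb Z^2$. This holds even for coordinates bounded by $n^{O(1)}$.*

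*Proof:* Put $p=\lfloor T/2\rfloor-3$ and $r=1$. A chain is now a sequence of random maps $f_t$ on $\{0,\dots,m-1\}$ with $x_t=f_t(x_{t-1})$. Replace $f_{p+1}$ by $f_{p+1}\bmod2$, so that the final value is $z=x_{p+1}\bmod2$.

*The schedule.* Take $c=(1,1)$ and $h=2p+2$. Stage $t=1,\dots,p+1$ uses the groups $G_{2t-2}$ and $G_{2t-1}$. It reads along one coordinate vector $e$ and writes along the other, $e'$. The two exchange roles in the next stage. We maintain
$$w_{2t-2}=g_t+x_{t-1}e,$$
where $g_t$ does not depend on the maps and $g_1=0$.

Write $f=f_t$, set $f(-1)=f(m)=0$, and let $\Delta_i=f(i)-f(i-1)$. For $i=0,\dots,m$, the group $G_{2t-2}$ contains the two switches
$$v_i^\pm=(m+1\pm\Delta_i)e'\pm e,\qquad \theta_i^\pm=\langle v_i^\pm,g_t\rangle\pm(i-\tfrac12).$$
They satisfy $\langle v_i^\pm,c\rangle\ge1$, and the total of the group is $2(m+1)^2e'$. The plus switch is on exactly when $x_{t-1}\ge i$, and the minus switch is on otherwise. By telescoping,
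$$\langle w_{2t-1}-o_{2t-2},e'\rangle=(m+1)^2+2f(x_{t-1}).$$

For $i=1,\dots,m-1$, the group $G_{2t-1}$ contains the switch
$$\big(e',\ \langle o_{2t-2},e'\rangle+(m+1)^2+2i-\tfrac12\big).$$
Exactly $f(x_{t-1})$ of these are on. Hence $w_{2t}=o_{2t-1}+f(x_{t-1})e'$, which restores the invariant.

With $e,e'$ from the last stage, we obtain $w_h=o_{h-1}+ze'$ and $w_{h+1}=o_{h-1}+(m-1)e'$. Apply Lemma 1, and put
$$v_0=2e-e',\qquad \theta_0=\langle v_0,hZc+o_{h-1}\rangle-\tfrac12 .$$
We have $\langle v_0,c\rangle=1$. So, for polynomially large $Z$, the switch $(v_0,\theta_0)$ is on at $u_t$ exactly when $t=h$ and $z=0$.

Let $Y$ be an odd integer larger than the sum of $\langle v,c\rangle$ over the switches of the system. Add the *detector* $(Yv_0,Y\theta_0)$. If $z=1$, it never turns on. If $z=0$, it first contributes to $u_{h+1}$. A sum $u$ of switch vectors satisfies $u[1]+u[2]\ge Y$ exactly when it includes the detector.

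*The data set.* Let $N=n/2$. Below, $O(\cdot)$ hides factors that are polynomial in $m$ and independent of $N$. For a switch put $\omega=v[1]+v[2]\ge1$, and let $n_0$ be the sum of these numbers. The data set consists of

- $N$ copies of $q_L=(-1,0)$;
- $N-n_0-1$ copies of $q_R=((Y-\frac12)/N,\,0)$;
- for every switch, $\omega$ copies of $\big(2\theta/(\omega N),\ (v[1]-v[2])/\omega\big)$, rounded to multiples of $N^{-2}$;
- one outlier at $\big(N-Y+\frac12,\ -\sum_v(v[1]-v[2])\big)$.

The totals of all groups are fixed, so each point depends on at most one map. Start from $M_0=\{q_L,q_R\}$. For large $N$, the first iteration puts exactly the copies of $q_L$ in the left cluster. The other $N$ points have sum $(N,0)+O(1/N)$.

Suppose that the left cluster consists of the copies of $q_L$ and the points of some switches with sum $u$. Put $\alpha=u[1]+u[2]$ and $\zeta=u[1]-u[2]$. The two centers are
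$$\Big(-1+\frac\alpha N,\ \frac\zeta N\Big)+O(N^{-2}),\qquad \Big(1+\frac\alpha N,\ -\frac\zeta N\Big)+O(N^{-2}).$$
For a point $(\xi/N,y)$ with $\xi,y=O(1)$, the squared distance to the right center minus that to the left center is
$$\frac4N(\alpha+y\zeta-\xi)+O(N^{-2}).$$
For the point of a switch, before rounding, the expression in parentheses equals $2(\langle v,u\rangle-\theta)/\omega$. This has absolute value at least $1/\omega$, and the rounding is absorbed in the error term. For $q_R$ the expression equals $\alpha-Y+\frac12$.

Take $N\ge m^{K}$ for a sufficiently large absolute constant $K$. Then the points of a switch go left exactly when it is on at $u$, and $q_R$ goes left exactly when $u$ includes the detector. The copies of $q_L$ and the outlier stay in their clusters. So iteration $t+1$ produces $u_t$ for all $t\le h+1$.

If $z=1$, the run converges after at most $h+2$ iterations, with centers near $(\pm1,0)$. The outlier alone costs at least $N^2/4$.

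If $z=0$, the copies of $q_R$ go left in iteration $h+3$. The right cluster then consists of the outlier and at most $n_0$ points of norm $O(1)$. Its center lies within $O(1)$ of a point on the segment from the origin to the outlier, at distance at least $N/(2n_0+2)$ from the origin. The left center has norm $O(1)$. Iteration $h+4\le T$ therefore isolates the outlier, and the run ends with cost at most $N+O(1)<2N$.

Take $C^*=2N$, so that $N^2/4=(n/16)C^*$. Multiplying the points by $N^2$ and $C^*$ by $N^4$ makes the coordinates integers.

*The bound.* Choose an even $m=\Theta(N^{1/K})$ with $m^K\le N$, and let $c_0=1/(6K)$. For large $n$ we have $m\ge1/\varepsilon$ and $n^{c_0}\le10^{-12}m/p^4$. Order the points as in Section 4.2, with empty parts for the second chain. By Lemma 6 and Pinsker's inequality, a deterministic method guesses $z$ with probability at most $\frac12+0.01+\sqrt{\delta/2}<0.52$. The same bound follows for randomized methods by averaging. A pruning method would find $z$ with probability at least $2/3$. $\square$

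This construction also applies to repeated runs. Suppose that each run draws two random data points, and draws again if their locations coincide. We may take $K$ so large that $n_0\le\sqrt N$. Then, with probability $1-o(1)$, every one of up to $n^{1/3}$ runs starts from $\{q_L,q_R\}$. So the same lower bound holds for approximating the best cost among these runs.

## 6 Algorithm on the Line

We now show that, for two centers, the dimension in Theorem 2 cannot be lowered. Let the data be integers in $[-U,U]$, and let ties go to the left center.

For an integer $a$ with $\min P\le a<\max P$, consider the mean of the points $q\le a$ and the mean of the points $q>a$. Let $\phi(a)$ be the floor of their midpoint. Both means are nondecreasing in $a$, so $\phi$ is a nondecreasing map of this range into itself. One scan evaluates $\phi$ at many arguments, using one count and one sum for each.

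Let $a_1$ be the floor of the midpoint of the initial centers. Iteration $t$ splits the data at $a_t$, where $a_{t+1}=\phi(a_t)$. We describe the case $\phi(a_1)\ge a_1$; the other case is symmetric. By monotonicity, the sequence increases to
$$a^*=\min\{a\ge a_1:\phi(a)\le a\}.$$
Call an integer interval $[i,j]$ *open* if $\phi(i)\le j$. The algorithm refines open intervals, with a branching factor $B\ge2$.

---

**Algorithm 1 FinalCost** (data set $P$, initial set $M_0$, bound $T$, factor $B$)

1. In one scan, compute $\min P$, $\max P$, $\phi(a_1)$, and the sum and sum of squares of the data.
2. Keep the single interval $[a_1,\max P-1]$.
3. Repeat $\lceil\log_B2U\rceil$ times:
   - split each kept interval into $B$ nearly equal parts, or into single integers if it is shorter;
   - evaluate $\phi$ at the left ends of all parts in one scan;
   - keep the leftmost $T+1$ open parts, or all of them if there are fewer.
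4. Return the cost of the split at the leftmost kept integer.

---

**Theorem 3** *For every 2-means run of at most $T$ iterations on integers in $[-U,U]$, Algorithm 1 finds $C_\infty$ exactly. It uses $1+\lceil\log_B2U\rceil$ scans and $O(BT\log(nU))$ bits.*

*Proof:* Call an interval $[i,j]$ with $i\ge a_1$ *relevant* if it is open and $i\le a^*$. A relevant interval contains some $a_t$. Otherwise $a_t<i\le j<a_{t+1}$ for some $t$, and then $\phi(i)\ge\phi(a_t)>j$. The sequence $(a_t)$ has at most $T+1$ distinct values, so any family of disjoint intervals contains at most $T+1$ relevant ones.

An interval containing $a^*$ is open, because $\phi(i)\le\phi(a^*)\le a^*\le j$. All open parts to its left are relevant. Hence the part containing $a^*$ is kept in every round.

After the last round all parts are single integers. No integer in $[a_1,a^*)$ forms an open interval, so the leftmost kept integer is $a^*$. The cost of this split follows from its counts and sums and from the total sum of squares. Each scan handles at most $B(T+1)$ parts, which gives the memory bound. $\square$

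For $U=n^{O(1)}$ and $B=\lceil n^\eta\rceil$, this is $O(1/\eta)$ scans and $O(Tn^\eta\log n)$ bits.

## 7 Related Work

The problem of bounding the final cost of an unfinished run is due to Zhang, Dai and Tung [17]. Jin, Goswami and Agrawal [9] use sampling to reproduce the output of $k$-means exactly, typically in few scans. Theorems 1 and 2 limit both approaches in the worst case. We know of no earlier lower bound for approximating the final cost that matches the number of iterations.

Arthur and Vassilvitskii [1] and Vattani [16] constructed very long runs. Such runs do not by themselves exclude a faster way of finding the result. Roughgarden and Wang [14] addressed that question by proving that computing the result is PSPACE-complete when $k$ and $d$ are part of the input. They too make $k$-means carry out a computation. Our bounds are unconditional, use two centers, allow large approximation factors, and apply to short runs.

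The *global* optimum behaves differently. Finding it exactly in one scan takes linear memory even for two centers in the plane [8]. However, coresets give a $(1+\eta)$-approximation in one scan with memory polynomial in $k$, $d$, $1/\eta$ and $\log n$ [3]. In this model, approximating the cost of a particular local optimum is therefore much harder than approximating the best cost.

The reverse ordering and the induction over scans come from the pointer chasing bounds of Nisan and Wigderson [13] and Guha and McGregor [5]; see also [11]. For $r=1$, Lemma 6 is a version of these known bounds. Guruswami and Onak [6] and Assadi, Chen and Khanna [2] obtained superlinear memory bounds for graph problems from variants of pointer chasing. The Gaussian chain is designed to give both a bound near the input size and one step per $k$-means iteration. Limiting what a small memory knows about a random matrix through linearly independent directions also appears in the work of Marsden et al. [12].

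On centrally symmetric data with opposite centers, 2-means is the sign iteration used by Kwak [10] for $L_1$ principal components, and Lemma 3 exploits this form. The monotonicity used in Section 6 is standard; see [7] for a study of $k$-means on the line.

## 8 Conclusion

We have shown that early pruning of $k$-means has essentially no worst-case guarantee under limited memory. In dimension at least 8, and with enough points, a method that always decides within $T-5$ scans needs $\Omega(nd/(T^5\log n))$ bits, even if it only has to recognize very bad runs. With memory bounded by a small power of $n$, about half of the scans remain necessary in the plane, while on the line almost all of them can be saved for two centers. We have not determined the best power of $T$ in the memory bound, whether the factor $1/2$ in the plane is needed, or what happens on the line with more centers.
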